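# Efficient Pareto-Optimal Arms in Stochastic Multi-Objective Bandits: Minimax Regret and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davoodi and Maghsudi evaluate multi-objective bandit algorithms by a coverage-regret and a cumulative adjustment-regret. They also single out the *efficient Pareto-optimal* arms, which are the vertices of the convexified Pareto front. We ask what it costs to learn these vertices when nothing is assumed about their separation. For $n\ge4$ arms, any number $D\ge2$ of objectives and $T\ge n$ rounds, we show that the minimax regret is $\tilde\Theta(n^{1/4}T^{3/4})$, where $D$ enters only through a logarithm. In particular, no algorithm attains the $\tilde O(n^{1/3}T^{2/3})$ rate previously stated for this problem. We also determine the whole trade-off between the two regrets up to logarithmic factors, and give a polynomial-time algorithm that loses a factor $\sqrt D$. The upper bounds rest on a plank-type inequality from convex geometry.

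## 1 Introduction

In a multi-objective multi-armed bandit (MO-MAB), rewards are vectors and there is usually no single best arm. Davoodi and Maghsudi [1] therefore let the learner pull a set of arms in each round and charge it in two ways. The *coverage-regret* measures how well the pulled arms reproduce each optimal arm over time. The *cumulative adjustment-regret* adds up, over all pulls, the amount by which the pulled arm must be raised to dominate some optimal arm.

They also observe that alternating between arms can outperform a Pareto-optimal (PO) arm. The arms that no mixture of other arms can replace are called *efficient Pareto-optimal* (EPO). In [1], passing from PO to EPO arms is a final pruning step, which is said to preserve the regret bound $O(T^{2/3}(n\log T)^{1/3})$.

We ask what the statistical price of this step is. A vertex of a nearly flat front can move a long way when the means change very little, and this effect turns out to determine the rate. Our contributions are as follows.

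- We prove that every algorithm has regret $\Omega(n^{1/4}T^{3/4})$ with respect to the EPO arms, already with two objectives. Two-phase algorithms have regret $\Omega(n^{1/5}T^{4/5})$.
- We give an algorithm with regret $O(n^{1/4}T^{3/4}\log n\,\log(nDT))$. It needs no gap assumption and does not know the number of EPO arms. Its running time is exponential in $n$. A polynomial-time variant has regret $O(\sqrt D\,n^{1/4}T^{3/4}\log(nDT))$.
- We determine the full trade-off. For $0<\delta\le 1/128$, the least worst-case adjustment-regret compatible with coverage-regret $\delta T$ is, up to logarithmic factors,
$$F(\delta)=\min\Big\{nT,\ \frac{n}{\delta^2}+\frac{\sqrt{nT}}{\delta}\Big\}.$$

## 2 Related Work

Drugan and Nowé [2] introduced Pareto regret, which vanishes as soon as the learner settles on one PO arm. Xu and Klabjan [3] and Guan and Xu [4] studied its rates, and Elahi et al. [5] gave a Bayesian analysis.

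Other criteria concern the front as a whole. Gutowski et al. [6] select slates by hypervolume, and Xu [7] balances the pulls among the PO arms. Auer et al. [8] and Crépon et al. [9] identify the PO set with gap-dependent sample complexity. The closest work is [1], whose definitions we adopt. We know of no lower bound for its EPO problem, and of no upper bound other than the one examined in Section 3.

Outside bandits, Bhattacharyya et al. [10] recover the vertices of a polytope from an approximate optimization oracle. They assume that each vertex is far from the convex hull of the others. We make no such assumption.

Several of our tools are borrowed.

- Lemma 2 is a special case of a theorem of Akopyan and Karasev [11, Corollary 3.3], which follows work of Bang [12] and Kadets [13]. We include a short proof in the style of Bang's extremal argument (see also [14]).
- Minimizing a ratio of cost to information comes from information-directed sampling [15, 16]. Bounding such ratios by minimax duality is also an established technique [17].
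- Our fractional covers resemble the linear program of Bittorf et al. [18], and we round them with exponential clocks [19].
- The lower bounds use the standard change of measure [20, Chapter 15].

The new ingredients are the hard instances of Lemma 5, the use of inradii to certify closeness to a vertex, and the random ranking in Lemma 3, which removes the dependence on $D$.

## 3 Analysis of the EPO Guarantee in the Literature

The algorithm of [1] explores all arms, computes a cover, and discards the arms of the cover that are dominated by mixtures of the others. Theorem 4 of [1] asserts that both regret bounds then hold for the EPO arms. (We refer throughout to the arXiv version of [1].) Replacing a discarded arm by a mixture does preserve coverage. However, an arm that is kept must now be close to a true *vertex*, and the proof does not establish this.

Consider three Bernoulli arms with means $(\frac14,\frac34)$, $(\frac34,\frac14)$ and $(\frac12,\frac12)$. The third arm is not efficient, and each pull of it needs an adjustment of $\frac14$. For large $T$, the cover contains all three arms with high probability. By the central limit theorem, the third empirical mean lies above the segment joining the other two with probability tending to $\frac12$. The arm is then kept until the end, so the adjustment-regret is linear in $T$.

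Pruning with a margin repairs this example but not the rate. Informally, take two arms at distance $g$ from each other, both at height about $\delta$ above the segment.

- Ignoring both costs $\delta T$ in coverage.
- Which of the two is a vertex depends on a height difference of order $g\delta$. Finding out takes $(g\delta)^{-2}$ pulls of each, and each pull of the wrong one costs $g$.
- Guessing costs about $gT$.

For $g=1/(\delta\sqrt T)$, the last two options both cost $\sqrt T/\delta$. For $\delta=T^{-1/4}$, all three cost $T^{3/4}$. Section 6 makes this argument rigorous.

## 4 Multi-Objective Multi-Armed Bandits

### 4.1 Domination and Efficient Arms

Let $\mathcal A$ be a set of $n$ arms, and assume $n,D,T\ge2$. Arm $a$ produces i.i.d. rewards in $[0,1]^D$ with mean $\mu(a)$, independently of the other arms. In round $t\le T$, the learner pulls a nonempty set $A^t\subseteq\mathcal A$ and observes the rewards of its members. The horizon is known. We write $y\succeq z$ for coordinatewise inequality, and a scalar added to a vector is added to every coordinate. Logarithms are natural.

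An arm $a$ is *efficient* if no convex combination $y$ of the mean vectors different from $\mu(a)$ satisfies $y\succeq\mu(a)$. Equivalently, $\mu(a)$ is a vertex of $\operatorname{conv}\mu(\mathcal A)-\mathbb R_+^D$. Let $V$ be the set of efficient arms, denoted $\mathcal{EA}^*$ in [1], and let $k=|V|$. If several arms share an efficient mean, $V$ contains one of them.

Let $\Sigma$ be the probability simplex in $\mathbb R^D$, with corners $e_1,\dots,e_D$. For every $w\in\Sigma$, the maximum of $w\cdot\mu(a)$ over $\mathcal A$ is attained in $V$.

### 4.2 Definition of Regret

The *adjustment* of an arm is
$$\Delta(a)=\min_{v\in V}\max_{d}\,\big(\mu_d(v)-\mu_d(a)\big)_+ .$$
The two regrets of [1], taken with respect to the EPO arms, are
$$R_{\rm cov}=\max_{v\in V}\ \inf_{(a^t)}\ \max_d\ \mathbb E\sum_{t=1}^T\big(\mu_d(v)-\mu_d(a^t)\big),
\qquad
R_{\rm adj}=\frac1k\,\mathbb E\sum_{t=1}^T\sum_{a\in A^t}\Delta(a).$$
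The infimum is over selections $a^t\in A^t$. As in the proof of [1, Theorem 4], a selection may be randomized, so an efficient arm may be covered by a mixture.

The *regret* of an algorithm is $\max\{R_{\rm cov},R_{\rm adj}\}$. The *minimax regret* $R^*(n,D,T)$ is the infimum over algorithms of the worst-case regret.

## 5 A Near-Optimal Algorithm for Efficient Arms

The algorithm has a parameter $\delta\in(0,1]$. Set
$$\Lambda=\log(2nDT),\qquad T'=\lceil\Lambda/\delta^2\rceil,\qquad \varepsilon=\Lambda\sqrt{n/T}.$$
At the start of a round, let $N_a$ be the number of pulls of $a$ so far and $\bar\mu(a)$ its empirical mean. Put
$$r_a=\sqrt{\Lambda/N_a},\qquad L(a)=\bar\mu(a)-r_a,\qquad U(a)=\bar\mu(a)+r_a .$$
The round is *clean* if $U(a)\succeq\mu(a)\succeq L(a)$ for all $a$. By Hoeffding's inequality and a union bound, a given round after the first is unclean with probability at most $2nDTe^{-2\Lambda}=1/(2nDT)$.

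**Certificates.** The arms that may be optimal in direction $w\in\Sigma$ form the set
$$\Pi(w)=\{u\in\mathcal A:\ w\cdot U(u)\ge \max_a w\cdot L(a)\}.$$
Call $S\subseteq\mathcal A$ *admissible* if it meets $\Pi(w)$ for every $w\in\Sigma$. The set $\mathcal A$ is always admissible. For admissible $S$, define
$$G_S(b)=\min_{w\in\Sigma}\ \max_{u\in S\cap\Pi(w)}\ \max_d\ \big(U_d(u)-L_d(b)\big)_+ .$$
In a clean round, $\Pi(w)$ contains every maximizer of $w\cdot\mu$. Hence, in a clean round,
$$V\text{ is admissible}\quad\text{and}\quad \Delta(b)\le G_V(b)\le G_{\mathcal A}(b)\ \text{ for all } b. \tag{1}$$

**Covers.** A vector $x\in[0,1]^{\mathcal A}$ is a *fractional cover* if, for every arm $a$, some probability vector $\alpha\le x$ on $\mathcal A$ satisfies
$$\sum_b\alpha_b\,\bar\mu(b)+4\delta\succeq\bar\mu(a). \tag{2}$$
The fractional covers form a polytope, which contains the all-ones vector. Define
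$$I(x)=\varepsilon^2+\sum_b x_br_b^2,\qquad \Psi_S(x)=\frac{\sum_b x_bG_S(b)}{|S|\,I(x)} .$$
Thus $\Psi_S(x)$ compares the cost of $x$, if $S$ were the efficient set, with the information that $x$ collects.

**Algorithm 1**

1. Pull all arms in each of the first $\min\{T,T'\}$ rounds.
2. In each later round $t$:
   - (a) Let $\mathcal S$ be the family of all admissible sets (*exhaustive variant*), or let $\mathcal S=\{\mathcal A\}$ (*polynomial variant*).
   - (b) Compute a fractional cover $x$ that minimizes $\max_{S\in\mathcal S}\Psi_S(x)$.
   - (c) Draw independent standard exponential variables $\xi_b$ and pull $A^t=\{b:\xi_b\le\Lambda x_b\}$. If this set is empty, pull one arbitrary arm.

Throughout Step 2, every radius satisfies $r_a\le\delta$.

**Complexity.** A set $S$ is inadmissible exactly when some $a\in\mathcal A$ and $w\in\Sigma$ satisfy $w\cdot(L(a)-U(u))>0$ for all $u\in S$. This is decided by $n$ linear programs. For $\gamma\ge0$, we have $G_S(b)\le\gamma$ exactly when $\{u\in S:\max_d(U_d(u)-L_d(b))>\gamma\}$ is inadmissible, and at most $n$ values of $\gamma$ need testing.

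All ratios in Step 2(b) share the positive affine factor $I(x)$ in their denominators, so rescaling the variables by $1/I(x)$ turns that step into one linear program. A round therefore takes polynomial time in the polynomial variant, and $2^{O(n)}$ times a polynomial in the exhaustive variant.

**Theorem 1.** *Both variants satisfy $R_{\rm cov}\le6\delta T+2$.*

*Proof.* Fix $v\in V$. During Step 1, select $v$ itself. In a later round, take $\alpha\le x$ satisfying (2) for $a=v$, and let $b^*$ minimize $\xi_b/\alpha_b$ over the support of $\alpha$. Then $b^*$ has law $\alpha$, and the minimum is a standard exponential variable. So with probability at least $1-e^{-\Lambda}\ge1-1/T$ we have $\xi_{b^*}\le\Lambda\alpha_{b^*}$, and hence $b^*\in A^t$. Select $b^*$ in that case, and any pulled arm otherwise.

In a clean round, (2) gives $\sum_b\alpha_b\mu(b)+6\delta\succeq\mu(v)$. A round is unclean with probability at most $1/T$. The expected loss in each objective is therefore at most $6\delta+2/T$ per round. ∎

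To bound the adjustment-regret, we must show that a cover with a small ratio always exists. We build it from arms that are optimal for a large range of directions. Until Theorem 2, fix a round of Step 2.

A *window of size* $\rho$ is a set $W(w,\rho)=(1-\rho)w+\rho\Sigma$ with $w\in\Sigma$. Let $X=(X(b))_{b\in Y}$ be vectors in $\mathbb R^D$ indexed by a nonempty set $Y\subseteq\mathcal A$. We say that $b$ *wins* at $w$ if it maximizes $w\cdot X(b)$ over $Y$, with ties allowed. The *sharpness* $\rho_b\in[0,1]$ is the largest size of a window throughout which $b$ wins. We set $\rho_b=0$ if $b$ never wins.

**Lemma 1.** *Suppose that $x\in[0,1]^{\mathcal A}$ gives total weight at least $1$ to $\bigcup_{w'\in W(w,\delta)}\Pi(w')$ for every $w\in\Sigma$. Then $x$ is a fractional cover.*

*Proof.* Fix $a$ and $w$. If $b\in\Pi(w')$ with $w'\in W(w,\delta)$, then $w'\cdot(\bar\mu(b)-\bar\mu(a))\ge-2\delta$. Since $\|w-w'\|_1\le2\delta$, it follows that $w\cdot(\bar\mu(b)-\bar\mu(a))\ge-4\delta$. So some probability vector $\alpha\le x$ satisfies
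$$w\cdot\Big(\sum_b\alpha_b\bar\mu(b)-\bar\mu(a)\Big)\ge-4\delta .$$
By the minimax theorem, one such $\alpha$ works for all $w\in\Sigma$ at once. This is (2). ∎

**Lemma 2** (Akopyan and Karasev [11]). *For any family $X$, the arms that win somewhere in $W(w,\delta)$ have total sharpness at least $\delta$.*

*Proof.* Let $Y'$ be the set of these arms. If the claim fails, there are numbers $s_b>\rho_b$ with $\sum_{b\in Y'}s_b=\delta$. Write $\phi(y)=\max_{b\in Y}y\cdot X(b)$. Choose points $z_b\in\Sigma$, for $b\in Y'$, that maximize
$$\phi(y)-\sum_{b\in Y'}s_b\,z_b\cdot X(b),\qquad\text{where } y=(1-\delta)w+\sum_{b\in Y'}s_bz_b .$$
Let $b$ win at $y$. Since $y\in W(w,\delta)$, we have $b\in Y'$. Replacing $z_b$ by any $z\in\Sigma$ moves $y$ to $y'=y+s_b(z-z_b)$, and maximality gives
$$\phi(y')\le\phi(y)+s_b(z-z_b)\cdot X(b)=y'\cdot X(b).$$
Thus $b$ wins throughout $y-s_bz_b+s_b\Sigma$. This is a window of size $s_b>\rho_b$, a contradiction. ∎

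**Corollary 1.** *Suppose that, for every $w$, each arm that wins at $w$ belongs to $\Pi(w)$. Let $\theta$ be a probability vector on $Y$, and let $B=\{b\in Y:2\rho_b/\delta\ge\theta_b\}$. Then every $x\in[0,1]^{\mathcal A}$ with $x_b\ge\min\{1,2\rho_b/\delta\}$ on $B$ is a fractional cover.*

*Proof.* The arms of $Y\setminus B$ have total sharpness at most $\delta/2$. By Lemma 2, the arms of $B$ that win somewhere in $W(w,\delta)$ have total sharpness at least $\delta/2$. Their total $x$-weight is therefore at least $1$, and Lemma 1 applies. ∎

The next lemma is the main step. It produces one cover that is cheap for every candidate efficient set simultaneously, with no dependence on $D$. Put $\lambda=2+\log n$.

**Lemma 3.** *There is a fractional cover $x$ such that $\Psi_S(x)\le20\lambda^2/(\delta\varepsilon)$ for every admissible $S$.*

*Proof.* The expression $\sum_bx_bG_S(b)/|S|-20\lambda^2I(x)/(\delta\varepsilon)$ is affine in $x$. By the minimax theorem, it suffices to fix a distribution $\nu$ on the admissible sets and find a cover for which the $\nu$-average of this expression is at most $0$.

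Define $\kappa\ge1$ by $1/\kappa=\sum_S\nu(S)/|S|$. Then $\pi(S)=\kappa\,\nu(S)/|S|$ is a distribution with $\mathbb E_\pi|S|=\kappa$. With $m_b=\mathbb E_\pi G_S(b)$, our goal is
$$\frac1\kappa\sum_bx_bm_b\le\frac{20\lambda^2}{\delta\varepsilon}\,I(x). \tag{3}$$

*A random ranking.* Draw $S_1,S_2,\dots$ independently from $\pi$. Put
$$Y=\bigcup_jS_j,\qquad \tau_b=\min\{j:b\in S_j\},\qquad H=\sum_{b\in Y}\frac1{\tau_b}.$$
The arms with $\tau_b>n$ contribute at most $1$ to $H$, so $H\le1+\sum_{j\le n}|S_j|/j$. Hence $\mathbb EH\le\kappa\lambda$, and $H>2\kappa\lambda$ has probability at most $1/2$.

For an arm with $m_b>0$,
$$\sum_{j\ge1}\Pr\big(G_{S_j}(b)>jm_b/\lambda\big)\ge\lambda-1,$$
because $\mathbb EZ\le1+\sum_{j\ge1}\Pr(Z>j)$ for every $Z\ge0$. These events are independent, so the probability that none occurs is at most $e^{1-\lambda}=1/(en)$. Since $1/2+1/e<1$, we can fix a sequence for which
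$$H\le2\kappa\lambda,\qquad\text{and every $b$ has an index $j$ with } m_b\le\lambda\,G_{S_j}(b)/j. \tag{4}$$

*A penalized family.* For $b\in Y$, let
$$X(b)=U(b)-\varepsilon\tau_b,$$
and let $\rho_b$ be the sharpness in this family. Suppose $b$ wins at $w$. Since $S_1$ is admissible, there is some $u\in S_1\cap\Pi(w)$, and
$$w\cdot U(b)-\varepsilon(\tau_b-1)\ \ge\ w\cdot U(u)\ \ge\ \max_aw\cdot L(a)\ \ge\ w\cdot U(b)-2r_b .$$
Therefore
$$b\in\Pi(w)\qquad\text{and}\qquad\varepsilon\tau_b\le2r_b+\varepsilon. \tag{5}$$

*Sharp arms have small certificates.* Suppose $\rho_b>0$ and $b$ wins throughout $W(w_0,\rho_b)$. Take any index $j$, any $u\in S_j\cap\Pi(w_0)$ and any objective $d$. Let $w=(1-\rho_b)w_0+\rho_be_d$. We have $w_0\cdot(U(u)-L(b))\ge0$, and $b$ wins at $w$. So
$$\rho_b\big(U_d(u)-L_d(b)\big)\le w\cdot\big(U(u)-L(b)\big)\le\varepsilon(\tau_u-\tau_b)+2r_b\le j\,(2r_b+\varepsilon).$$
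Thus $\rho_bG_{S_j}(b)\le j(2r_b+\varepsilon)$ for all $j$, and (4) gives
$$\rho_bm_b\le\lambda(2r_b+\varepsilon). \tag{6}$$

*The cover.* Let $\theta_b=1/(H\tau_b)$ and define $B$ as in Corollary 1. Set $x_b=\min\{1,2\rho_b/\delta\}$ on $B$ and $x_b=0$ elsewhere. By (5) and Corollary 1, $x$ is a fractional cover. On $B$ we have $\rho_b>0$ and $x_b\ge\theta_b$. Using (6), then (5), and then $(2r_b+\varepsilon)^2\le5(r_b^2+\varepsilon^2)$, we obtain
$$\frac1\kappa\sum_bx_bm_b
\le\frac{2\lambda}{\delta\kappa}\sum_{b\in B}(2r_b+\varepsilon)
\le\frac{2\lambda}{\delta\kappa}\sum_{b\in B}\frac{(2r_b+\varepsilon)^2}{\varepsilon\tau_b}
\le\frac{10\lambda H}{\delta\varepsilon\kappa}\sum_{b\in B}\theta_b\,(r_b^2+\varepsilon^2).$$
The last sum is at most $I(x)$, and $H\le2\kappa\lambda$. This proves (3). ∎

The polynomial variant uses only the certificate $G_{\mathcal A}$. For it, we apply Corollary 1 to the true means.

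**Lemma 4.** *In a clean round, there is a fractional cover $x$ with $\sum_bx_bG_{\mathcal A}(b)\le40Dk\,I(x)/(\delta\varepsilon)$.*

*Proof.* Take $Y=V$, $X=\mu$ and $\theta_v=1/k$. A winner at $w$ maximizes $w\cdot\mu$ over all arms, so it lies in $\Pi(w)$. Define $B$ as in Corollary 1.

Fix $v\in B$, and let $v$ win throughout $W(w_0,\rho_v)$. Let $w^d=(1-\rho_v)w_0+\rho_ve_d$ be the corners of this window, and let $\bar w$ be their average. Let $c(v)$ be an arm of largest radius in $\Pi(\bar w)$, and write $r=r_{c(v)}$. Note that $v\in\Pi(\bar w)$.

For $u\in\Pi(\bar w)$, put $y=\mu(v)-\mu(u)$. From $\bar w\cdot U(u)\ge\bar w\cdot L(v)$ we get $\bar w\cdot y\le4r$. The numbers $w^d\cdot y$ are nonnegative and have average $\bar w\cdot y$, so they lie in $[0,4Dr]$. Subtracting two of them gives $\rho_v|y_d-y_{d'}|\le4Dr$. Since $\bar w\cdot y\in[0,4r]$ is a weighted average of the coordinates of $y$, it follows that $\|y\|_\infty\le8Dr/\rho_v$.

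Any two means in $\Pi(\bar w)$ therefore differ by at most $16Dr/\rho_v$ in each coordinate. Adding $4r$ for the confidence intervals gives
$$G_{\mathcal A}(v),\ G_{\mathcal A}(c(v))\ \le\ 20D\,r_{c(v)}/\rho_v .$$

Now set
$$x_b=\min\Big\{1,\ \sum_{v\in B}\frac{2\rho_v}{\delta}\big(\mathbf 1[b=v]+\mathbf 1[b=c(v)]\big)\Big\}.$$
This is a fractional cover by Corollary 1. Since $2\rho_v/\delta\ge1/k$ on $B$, we also have $x_b\ge|\{v\in B:c(v)=b\}|/k$. Hence
$$\sum_bx_bG_{\mathcal A}(b)\le\frac{80D}\delta\sum_{v\in B}r_{c(v)}\le\frac{40D}{\delta\varepsilon}\sum_{v\in B}\big(\varepsilon^2+r_{c(v)}^2\big)\le\frac{40Dk}{\delta\varepsilon}\,I(x).\qquad∎$$

**Theorem 2.** *Let $K=(2+\log n)^2$ for the exhaustive variant and $K=2D$ for the polynomial variant. Then*
$$R_{\rm adj}\le n\Big\lceil\frac{\Lambda}{\delta^2}\Big\rceil+\frac{60K\Lambda^2\sqrt{nT}}{\delta}+2 .$$

*Proof.* Step 1 contributes at most $nT'$ to the total adjustment. Unclean rounds contribute at most $nT/(2nDT)\le1$ in expectation. A cover has total weight at least $1$, so the set drawn in Step 2(c) is empty with probability at most $e^{-\Lambda}\le1/T$. The arbitrary pulls therefore contribute at most $1$ in expectation.

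Let $x^t$ be the cover chosen in round $t$, and let $I_t$ be its value of $I$. Apply (1), together with Lemma 3 for $S=V$ or with Lemma 4. In a clean round, this gives
$$\sum_bx_b^t\,\Delta(b)\le\frac{20Kk}{\delta\varepsilon}\,I_t .$$

Given the past, the event $\xi_b\le\Lambda x^t_b$ has probability $1-e^{-\Lambda x_b^t}$, which lies in $[x_b^t/2,\ \Lambda x^t_b]$. Each pull of $b$ increases $N_b$ by one, so the lower end of this interval gives
$$\mathbb E\sum_{t>T'}I_t\le T\varepsilon^2+2\,\mathbb E\sum_{t>T'}\sum_{b\in A^t}\frac{\Lambda}{N_b}\le n\Lambda^2+2n\Lambda(1+\log T)\le3n\Lambda^2 .$$
By the upper end, the remaining expected adjustment is at most
$$\Lambda\cdot\frac{20Kk}{\delta\varepsilon}\cdot3n\Lambda^2=\frac{60Kk\Lambda^2\sqrt{nT}}{\delta}.$$
Dividing the total by $k\ge1$ completes the proof. ∎

## 6 Lower Bounds and the Minimax Regret

In this section, $n\ge4$, $0<\delta\le1/128$ and $h=8\delta$. We write $N_i$ for the total number of pulls of arm $a_i$. The first two objectives have independent Bernoulli rewards, and any further objectives are identically zero. We describe a mean by a *position* $p$ and a *height* $y$:
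$$[p,y]=\big(\tfrac12+p+y,\ \tfrac12-p+y\big).$$

Every instance below contains the efficient arms $a_1=[-\frac14,0]$ and $a_2=[\frac14,0]$. The other arms, called *middle* arms, have $|p|\le2^{-10}$ and $|y|\le\frac18$. We use three facts.

- A middle arm must be raised by at least $\frac1{10}$ to dominate $a_1$ or $a_2$.
- An arm that is strictly highest is efficient. Averaging the first two objectives shows that $R_{\rm cov}$ is at least the expected total height by which the highest arm of $A^t$ falls short of it.
- Changing the height of one arm by $s$ gives a Kullback–Leibler divergence of at most $11s^2$ per pull of that arm. This follows from $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, since all Bernoulli means lie in $[\frac14,\frac34]$.

Suppose two instances, with expectations $\mathbb E_0$ and $\mathbb E_i$, differ only by $s$ in the height of $a_i$. For any statistic $Z\in[0,T]$ of the run, the chain rule and Pinsker's inequality give
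$$|\mathbb E_0Z-\mathbb E_iZ|\ge\tfrac34T\quad\Longrightarrow\quad11s^2\,\mathbb E_0N_i\ge1. \tag{7}$$

For $0<g\le2^{-10}$, let instance $P_0$ have
$$a_3=[0,h],\qquad a_4=\dots=a_n=[g,(1-8g)h].$$
For $i\ge4$, let $P_i$ be obtained from $P_0$ by raising $a_i$ to $[g,(1+8g)h]$.

**Lemma 5.** *Suppose an algorithm has $R_{\rm cov}\le\delta T$ and $R_{\rm adj}\le gT/48$ on each of $P_0,P_4,\dots,P_n$. Then $\sum_{i\ge4}\mathbb E_0N_i\le T/16$, and $\mathbb E_0N_3-\mathbb E_iN_3\ge\frac34T$ for every $i\ge4$.*

*Proof.* In $P_0$, the arms $a_4,\dots,a_n$ are dominated by the mixture
$$(1-4g)a_3+4g\,a_2=[g,(1-4g)h].$$
So $V=\{a_1,a_2,a_3\}$. Each of $a_4,\dots,a_n$ falls short of $a_3$ by at least $g$ in the second objective, and so has adjustment at least $g$. The bound on $R_{\rm adj}$ gives $\sum_{i\ge4}\mathbb E_0N_i\le T/16$.

A round without a middle arm loses height $h$ against $a_3$. The expected number of such rounds is therefore at most $\delta T/h=T/8$. Hence $\mathbb E_0N_3\ge13T/16$.

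In $P_i$, arm $a_i$ dominates every other $a_j$ with $j\ge4$, and $a_3$ is dominated by the mixture
$$\frac{a_i+4g\,a_1}{1+4g}=\Big[0,\ \frac{1+8g}{1+4g}\,h\Big].$$
So $V=\{a_1,a_2,a_i\}$. Arm $a_3$ falls short of $a_i$ by at least $g$ in the first objective. Hence $\Delta(a_3)\ge g$ and $\mathbb E_iN_3\le T/16$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that every algorithm with $R_{\rm cov}\le\delta T$ on all instances has $R_{\rm adj}\ge cF(\delta)$ on some instance with at most three efficient arms.*

*Proof.* First let $\delta\ge\sqrt{n/T}$, so that $F(\delta)\le2\sqrt{nT}/\delta$. Take $g=2^{-10}\sqrt{n/T}/\delta$, and suppose that $R_{\rm adj}\le gT/48$ on all of $P_0,P_4,\dots,P_n$. By Lemma 5, some $i\ge4$ has
$$\mathbb E_0N_i\le\frac{T}{16(n-3)}\le\frac T{4n}.$$
The instances $P_0$ and $P_i$ differ by $s=16gh=\frac18\sqrt{n/T}$, so $11s^2\,\mathbb E_0N_i\le11/256$. By Lemma 5, this contradicts (7) with $Z=N_3$. Thus some instance has $R_{\rm adj}>gT/48=\Omega(\sqrt{nT}/\delta)$.

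Now let $\delta<\sqrt{n/T}$, so that $F(\delta)\le2n\min\{T,\delta^{-2}\}$. Let $Q_0$ have all middle arms at $[0,-h]$. For $i\ge3$, let $Q_i$ be obtained by raising $a_i$ to $[0,h]$. In $Q_i$, a round without $a_i$ loses height at least $h$, so $\mathbb E_iN_i\ge7T/8$. By (7) with $Z=N_i$,
$$\mathbb E_0N_i\ge\min\{T/8,\ 1/(44h^2)\}.$$
In $Q_0$ we have $k=2$, and every middle arm has adjustment at least $\frac1{10}$. Summing over the $n-2$ middle arms gives $R_{\rm adj}=\Omega(n\min\{T,\delta^{-2}\})$. ∎

Theorem 3 is tight up to logarithmic factors for every $\delta$ in its range. If $\delta T\ge4$, run the exhaustive variant with parameter $\delta/12$ and apply Theorems 1 and 2, together with the trivial bound $R_{\rm adj}\le nT$. If $\delta T<4$, then $F(\delta)\ge nT/16$, and it suffices to pull all arms in every round.

Balancing the two regrets gives our main result.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $D\ge2$ and $T\ge n\ge4$,*
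$$c\,n^{1/4}T^{3/4}\ \le\ R^*(n,D,T)\ \le\ C\,n^{1/4}T^{3/4}\log n\,\log(nDT).$$
*Moreover, regret $C\sqrt D\,n^{1/4}T^{3/4}\log(nDT)$ is attainable in polynomial time.*

*Proof.* For the lower bound, take $\delta=(n/T)^{1/4}/128$. Either $R_{\rm cov}>\delta T$ on some instance, or Theorem 3 applies with $F(\delta)\ge n^{1/4}T^{3/4}$.

For the upper bounds, take $\delta=\Lambda\sqrt K\,(n/T)^{1/4}$, with $K$ as in Theorem 2. If $\delta\le1$, then $nT'\le n+\sqrt{nT}$, and Theorems 1 and 2 bound both regrets by $O(\delta T)$. If $\delta>1$, pulling one fixed arm has regret at most $T\le\delta T$. ∎

Finally, we show that the rate requires adaptive sampling. Call an algorithm *two-phase* if it pulls all arms for a number $T_0$ of rounds determined by $(n,D,T)$, and then commits to one set of arms. The algorithm of [1] has this form, whatever pruning rule is used.

**Theorem 5.** *For $T\ge n\ge4$, every two-phase algorithm has worst-case regret $\Omega(n^{1/5}T^{4/5})$.*

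*Proof.* Suppose the regret is at most $\delta T$ on all instances. We may assume $0<\delta\le2^{-16}$. On $Q_0$, the first phase gives $(n-2)T_0/20\le\delta T$, so $T_0\le40\delta T/n$.

Lemma 5 applies with $g=48\delta$ and gives $\mathbb E_0N_3-\mathbb E_4N_3\ge\frac34T$. The count $N_3$ is determined by the first phase and the internal randomness of the algorithm. Applying (7) to that phase alone gives $11(16gh)^2T_0\ge1$, so $T_0=\Omega(\delta^{-4})$. The two bounds on $T_0$ imply $\delta^5=\Omega(n/T)$. ∎

## 7 Conclusion

With respect to the efficient Pareto-optimal arms, the minimax regret in the framework of [1] is $n^{1/4}T^{3/4}$ up to logarithmic factors, for every number of objectives $D\ge2$. The exponent comes from locating the vertices of a nearly flat front, and it appears already with four arms in the plane. The matching algorithm relies on the fact that every small range of preferences is served by vertices of large total sharpness, and that sharp vertices are easy to certify.

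Two questions remain open. The first is whether the logarithmic factors in Theorem 4 are needed. The second is whether a polynomial-time algorithm can avoid the factor $\sqrt D$.
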